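\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times,parskip}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ui}[1]{\|#1\|_{\mathrm{UI}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cond}{Condition}

\begin{document}

\title{\Large\textbf{The Infinitesimal Jackknife and Inherited Variability in Boosting}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Infinitesimal Jackknife variance of a boosted model is computed by adding the directional derivatives of its stages, each taken with its residuals held fixed. This has been justified by assuming that later stages inherit negligible variability from earlier ones. We ask in which direction, and by how much, the estimate errs without that assumption. We answer this for linear models and for random forests whose partitions do not depend on the responses, under a fixed design with Gaussian errors of constant variance. Averaged over the training points, the estimate is asymptotically conservative for any sequence of stages, and it can be exact only if the inherited variability is negligible. This follows from a matrix union bound that holds in every unitarily invariant norm. At a single query point the estimate is conservative for two forests, but need not be for three. For $M$ forests the largest possible ratio of the true variance to the estimated one is $\sqrt{M/8}$ up to an additive constant, and such a ratio can occur at almost all training points at once. For a linear model followed by one forest the ratio is unbounded.
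\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies uncertainty quantification for models that are built in stages, each stage being fitted to the residuals of those before it. The Infinitesimal Jackknife (IJ) estimates a variance from the derivatives of a statistic with respect to the weights of the observations [\cite{jaeckel}, \cite{efron82}]. For a random forest these derivatives can be read off from the trees that have already been grown [\cite{efron14}, \cite{whe}, \cite{wa}]. \cite{gh20} proposed to handle a sum of two forests by adding their derivatives, and \cite{gzh} extended this rule to any models that have derivatives of their own. We call the result the \emph{stagewise IJ}. Its appeal is that each stage can be treated by its own software, with no knowledge of the others.

The stagewise IJ leaves out the effect of an observation on the residuals that are passed to the next stage. The theory in \cite{gh20}, \cite{gh21} and \cite{gzh} therefore assumes that this inherited variability is negligible. \cite{gh20} support the assumption by considering kernel smoothers with different bandwidths or different covariates, but it fails when two stages fit the same features of the noise. Other approaches to inference for boosting modify the algorithm so that it converges to a kernel ridge regression, whose variance is then computed [\cite{zh}, \cite{fth}]. For parametric two-step estimators it is classical that ignoring the first step can bias a variance in either direction [\cite{nm}], and is conservative in certain cases with an efficient first step [\cite{pierce}]. This leaves a practical question that does not seem to have been raised: \emph{when the inherited variability is not negligible, are stagewise IJ intervals still safe to use?}

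Here we answer this question for linear models and for forests whose partitions are chosen separately from the responses, with no assumption on how the stages relate to each other. Averaged over the training points, the variance is always overestimated, by at least half of the inherited variance. Individual query points behave differently. With two forests the intervals are conservative everywhere, and with three they need not be. With $M$ forests the worst factor by which the variance is underestimated lies between $\sqrt{M/8}-\frac14$ and $\sqrt{M/8}+2$. If the first stage is a linear model then there is no bound, even for two stages.

We set out the models and terminology in \S\ref{sec:frame}, and in \S\ref{sec:ij} we identify the quantity that the stagewise IJ estimates. Our main results, in \S\ref{sec:boost}, compare that quantity with the true variance. In \S\ref{sec:test} we show that the test of \cite{gzh} for the last boosting stage keeps its level without their assumption. Limitations are discussed in \S\ref{sec:dis}. The longer proofs are collected in the Appendix.

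\section{Modelling Framework}\label{sec:frame}

We condition on the covariates $X_1,\dots,X_n$ and take $Y_i=\eta(X_i)+\eps_i$, where $\eps\sim N(0,\sigma^2I)$ and the signal $\eta$ is arbitrary. The boosted model is $\hat f=\hat F_1+\dots+\hat F_M$, and stage $j$ is trained on the residuals $Y_i-\sum_{l<j}\hat F_l(X_i)$. Given a training signal $r\in\RR^n$, a stage may be either of the following.
\begin{itemize}
\item \textbf{Linear Model}: least squares on a fixed feature vector $\phi(x)$, whose design matrix $Z$ has full column rank. The prediction is $\ip{s(x)}{r}$ with $s(x)=Z(Z^\top Z)^{-1}\phi(x)$.
\item \textbf{Random Forest}: each tree draws a partition $\Pi$ of the covariate space and, independently, a subsample of size $k$ with replacement. It predicts the subsample mean of $r$ in the leaf of $x$, or $0$ if the subsample misses that leaf. Let $L$ be the set of all training indices in the leaf of $x$, which we assume is not empty, and let $p_L=1-(1-|L|/n)^k$. The forest prediction is the expectation over trees, which is $\ip{s(x)}{r}$ with
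\[
s(x)=\EE_\Pi\big[p_L\ind_L/|L|\big].
\]
\end{itemize}
The features, the subsample size and the distribution of $\Pi$ may all change with the stage and with $n$. They may depend on the covariates but not on $Y$. This is the structure-value isolation used in \cite{zh} and \cite{fth}. It covers completely randomized trees, and also partitions obtained by running an adaptive boosting procedure on an independent sample, on which we then condition. As in \cite{efron14} we take the limit of infinitely many trees, so Monte Carlo error plays no part.

Write $s_j(x)$ for the weight vector of stage $j$ and $S_j$ for the matrix with rows $s_j(X_i)^\top$. For a linear model $S_j$ is an orthogonal projection. For a forest $S_j=\EE_\Pi\sum_{L}p_L\ind_L\ind_L^\top/|L|$, summed over the leaves of $\Pi$. In both cases $S_j$ is symmetric and $0\preceq S_j\preceq I$. For a forest the entries of $S_j$ and $s_j(x)$ are also nonnegative [see also \cite{zh}]. Put
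\[
Q_0=I,\qquad Q_j=(I-S_j)\cdots(I-S_1).
\]
Stage $j$ is trained on $Q_{j-1}Y$, as is usual for $L_2$ boosting [\cite{bh}]. Define
\begin{equation}\label{eq:ha}
h(x)=\sum_{j=1}^M Q_{j-1}^\top s_j(x),\qquad a(x)=\sum_{j=1}^M s_j(x).
\end{equation}
Then $\hat f(x)=\EE\hat f(x)+\ip{h(x)}{\eps}$. Following \cite{gh20}, let $\check f$ be the idealized model in which stage $j$ is trained on $Y_i-\sum_{l<j}\EE\hat F_l(X_i)$. Then $\check f(x)=\EE\hat f(x)+\ip{a(x)}{\eps}$. With $\|\cdot\|$ denoting the Euclidean norm, we use three variances throughout.
\begin{itemize}
\item \textbf{True Variance}: $V(x)=\var\hat f(x)=\sigma^2\|h(x)\|^2$.
\item \textbf{Stagewise Variance}: $W(x)=\var\check f(x)=\sigma^2\|a(x)\|^2$.
\item \textbf{Inherited Variance}: $D(x)=\var(\hat f(x)-\check f(x))=\sigma^2\|a(x)-h(x)\|^2$.
\end{itemize}
The assumption made in earlier work serves to replace $\hat f$ by $\check f$. Stated for the whole model in our setting, it reads as follows.
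\begin{cond}\label{cond:inherit}
$D(x)/V(x)\to0$ as $n\to\infty$.
\end{cond}
We will not assume Condition \ref{cond:inherit}. It can fail badly: if all $M$ stages use one fixed partition and $p_L\to1$, then $D/V\to(M-1)^2$.

\section{Stagewise Infinitesimal Jackknife}\label{sec:ij}

Let $U^{(j)}_i(x)$ be the directional derivative of stage $j$ towards the $i$th observation, with the training signal $r=Q_{j-1}Y$ held fixed. The variance estimate of \cite{gzh} is
\[
\hat V(x)=\frac1{n^2}\sum_{i=1}^n\Big(\sum_{j=1}^M U_i^{(j)}(x)\Big)^2 .
\]
Like them, we assess it by the \textbf{Coverage of Expectation (CoE)}. This is the probability that the interval $\hat f(x)\pm c_\alpha\hat V(x)^{1/2}$ contains $\EE\hat f(x)$, where $c_\alpha=\Phi^{-1}(1-\alpha/2)$.

\subsection{Derivatives of a Single Stage}

For a linear model, differentiating the weighted normal equations gives
\begin{equation}\label{eq:ulin}
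\tfrac1nU_i(x)=s(x)_i\,(r-Sr)_i .
\end{equation}
For a forest, suppose that the subsample is drawn with probabilities $P_1,\dots,P_n$, and write $P(L)=\sum_{i\in L}P_i$. The prediction becomes
\[
\EE_\Pi\Big[\big\{1-(1-P(L))^k\big\}\sum_{i\in L}P_ir_i\big/P(L)\Big].
\]
Let $\bar r_L$ be the mean of $r$ over $L$. Let $p'_L=k(|L|/n)(1-|L|/n)^{k-1}$ be the probability that exactly one draw falls in $L$, so that $0\le p_L'\le p_L$. Differentiating at the uniform weights gives
\begin{equation}\label{eq:urf}
\tfrac1nU_i(x)=s(x)_i\,r_i-\EE_\Pi\Big[(p_L-p'_L)\frac{\ind\{i\in L\}}{|L|}\,\bar r_L\Big]-\frac1n\EE_\Pi[p'_L\bar r_L].
\end{equation}
By the formula of \cite{efron14}, this is the covariance over trees between the in-bag count of observation $i$ and the tree prediction, which is how it is computed in practice.

\subsection{The Target of the Estimate}

Choose $\ell\ge1$ so that every leaf contains at least $\ell$ training points and every linear stage has leverages at most $1/\ell$. Note that $\ell$ counts points of the whole sample and not of the subsample. Let $\tilde a(x)=\sum_j|s_j(x)|$, with absolute values taken entrywise. Our asymptotic statements need only that no observation dominates.

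\begin{cond}\label{cond:small}
$a(x)\ne0$, and as $n\to\infty$,
\[
\frac{\|a(x)\|_\infty}{\|a(x)\|}\to0\qquad\text{and}\qquad\frac M\ell\cdot\frac{\|\tilde a(x)\|^2}{\|a(x)\|^2}\to0 .
\]
\end{cond}

If all stages are forests then $\tilde a=a$, and the second requirement is $M/\ell\to0$. If in addition only $n_x$ training points can share a leaf with $x$, then $\|a\|_\infty\le\|a\|_1/\ell\le\sqrt{n_x}\|a\|/\ell$, so the first requirement holds when $n_x=o(\ell^2)$. The subsample sizes are unrestricted and $M$ may grow with $n$.

\begin{thm}\label{thm:target}
For every $n$ and every query point $x$,
\begin{equation}\label{eq:mean}
\sqrt{W(x)}\le\sqrt{\EE\hat V(x)}+3\sigma\sqrt{M/\ell}\,\|\tilde a(x)\| .
\end{equation}
Let $W_0(x)\ge0$ be the value that $\hat V(x)$ takes when $\eps=0$. Under Condition \ref{cond:small} we have $\hat V(x)/(W(x)+W_0(x))\xrightarrow{p}1$. If also $V(x)>0$, then
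\[
\mathrm{CoE}(x)=2\Phi\Bigg(c_\alpha\sqrt{\frac{W(x)+W_0(x)}{V(x)}}\Bigg)-1+o(1).
\]
\end{thm}

The proof is in Appendix \ref{app:target}. The signal enters only through $W_0$, which widens the interval and vanishes when $\eta=0$. Thus the intervals are asymptotically conservative for every signal exactly when $\limsup V(x)/W(x)\le1$. It remains to compare $V$ with $W$.

\section{Boosting with Inherited Variability}\label{sec:boost}

\subsection{Average Variance}\label{subsec:avg}

At the training points, $\hat f$ and $\check f$ have covariance matrices $\sigma^2HH^\top$ and $\sigma^2A^2$, where
\[
H=I-(I-S_M)\cdots(I-S_1),\qquad A=S_1+\dots+S_M .
\]
For numbers in $[0,1]$, the inequality $1-\prod_j(1-s_j)\le\sum_js_j$ is the union bound for independent events. The next result extends it, with the same constant, to matrices that need not commute. We write $\|\cdot\|_F$ for the Frobenius norm.

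\begin{thm}\label{thm:matrix}
Let $S_1,\dots,S_M$ be real symmetric matrices with $0\preceq S_j\preceq I$. Then $\ui{H}\le\ui{A}$ for every unitarily invariant norm, and
\[
\|A\|_F^2\ \ge\ \|H\|_F^2+\tfrac12\|A-H\|_F^2 .
\]
\end{thm}

The proof, in Appendix \ref{app:matrix}, places a third matrix between $H$ and $A$. Its first half is a matrix-valued form of the rule for composing averaged operators [\cite{oy}, \cite{cy}], obtained from the telescoping identity used for product iterative methods [\cite{bpwx}]. Its second half is a weighted form of one case of the subadditivity inequality of \cite{az}, and we prove it directly. To our knowledge the resulting inequalities are new. The quantum union bounds of \cite{gao} are related, but they compare $HH^\top$ with $A$, whereas a variance has to be compared with $A^2$.

Let $\bar V$, $\bar W$ and $\bar D$ denote averages over $x=X_1,\dots,X_n$.

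\begin{cor}\label{cor:avg}
For any sequence of stages, $\bar W\ge\bar V+\frac12\bar D$. If $M_0$ of the stages are linear models then, for every $n$ and every signal,
\[
\frac1n\sum_{i=1}^n\EE\hat V(X_i)\ \ge\ \Bigg(1-3\sqrt{\frac{(M_0+1)M}{\ell}}\Bigg)_+^2\Big(\bar V+\frac12\bar D\Big).
\]
\end{cor}

So the average variance is asymptotically never underestimated, provided that $(M_0+1)M/\ell\to0$. This resembles the upward bias of the ordinary jackknife [\cite{es}], but the cause is different. That bias comes from interactions between observations, while here $\hat f$ is linear in $Y$.

The triangle inequality gives $\bar W^{1/2}\le\bar V^{1/2}+\bar D^{1/2}$. Together with Corollary \ref{cor:avg}, this shows that $\bar W/\bar V\to1$ if and only if $\bar D/\bar V\to0$. The averaged form of Condition \ref{cond:inherit} is therefore necessary for the stagewise variance to be correct. Errors from different stages cannot cancel.

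\subsection{Boosted Forests at a Query Point}\label{subsec:point}

We next fix a query point, which need not be a training point, and drop it from the notation. If every stage is the same forest then $h=\sum_j(I-S_1)^{j-1}s_1$, so $\|h\|\le M\|s_1\|=\|a\|$ and $V\le W$. Forests grown on successive residuals of an independent sample will usually differ, however. For any two stages we have $a-h=S_1s_2$, and expanding $2\ip{h}{a-h}$ gives
\begin{equation}\label{eq:two}
W-V-D=2\sigma^2\ip{s_1}{S_1s_2}+2\sigma^2\ip{s_2}{(S_1-S_1^2)s_2}.
\end{equation}
The last term is nonnegative because $0\preceq S_1\preceq I$. For forests the first term is a sum of nonnegative numbers. This proves part (a) below, and part (b) is proved in Appendix \ref{app:upper}.

\begin{thm}\label{thm:upper}
Suppose that all $M$ stages are forests. For every $n$ and every query point $x$:
\begin{itemize}
\item[(a)] if $M=2$, then $W(x)\ge V(x)+D(x)$;
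\item[(b)] for any $M$, $V(x)\le\big(\sqrt{M/8}+2\big)\,W(x)$.
\end{itemize}
\end{thm}

By part (a) and Theorem \ref{thm:target}, intervals for the one-step boosted forest are asymptotically conservative wherever Condition \ref{cond:small} holds. At such a point $\hat V/V\xrightarrow{p}1$ if and only if Condition \ref{cond:inherit} holds and $W_0/V\to0$.

The next result shows that part (a) does not extend to three stages, and that both the rate and the leading constant in part (b) are sharp.

\begin{thm}\label{thm:lower}
Fix $M\ge3$ and $\delta>0$. There is a sequence of designs and $M$-stage boosted forests, with $n\to\infty$, such that Condition \ref{cond:small} holds uniformly over the training points and
\[
\frac{V(X_i)}{W(X_i)}\ \ge\ \max\Big\{\sqrt{M/8}-\frac14,\ \frac{17}{16}-\delta\Big\}
\]
for a proportion at least $1-\delta$ of the indices $i$.
\end{thm}

The construction is given in Appendix \ref{app:lower}. It is compatible with Corollary \ref{cor:avg} because the few remaining points carry most of the variance. A conservative average variance therefore does not imply conservative average coverage.

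Combining Theorems \ref{thm:target}, \ref{thm:upper} and \ref{thm:lower}, the worst limiting CoE of a nominal 95\% interval lies between 64\% and 81\% for $M=50$, and between 54\% and 64\% for $M=200$. As $M$ grows it tends to zero at the rate $M^{-1/4}$.

\subsection{A Linear Model Followed by a Forest}\label{subsec:lm}

\cite{gzh} also use a forest to refine a linear model. The weights of a linear model can be negative, so the derivatives of the two stages can cancel.

\begin{prop}\label{prop:lm}
Let the first of two stages be a linear model and the second a forest. Then $W-V-D=2\sigma^2\ip{s_1}{s_2}$, so that $V\le W$ whenever the two idealized stages have nonnegative covariance. Without that restriction, $V/W$ can converge to an arbitrarily large limit while Condition \ref{cond:small} holds.
\end{prop}

\begin{proof}
The identity is \eqref{eq:two} with $S_1^2=S_1$ and $S_1s_1=s_1$. For the second claim, place $n_0$ training points at $(0,0)$ and $n_1$ at $(1,1)$, with $n_0/n_1$ fixed. Let $w_0$ and $w_1$ be the weight vectors that average over these two groups. Regress on an intercept and the first covariate, let every tree split the second covariate at $1/2$, and let $k\to\infty$.

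At $x=(-1,1)$ we have $s_1=2w_0-w_1$ and $s_2=pw_1$ with $p\to1$. Since $S_1w_1=w_1$, we get $h=2w_0-w_1$ and $a=2w_0-(1-p)w_1$. Hence $V/W\to1+n_0/(4n_1)$. Condition \ref{cond:small} holds because $\ell$ is of order $n$, $\|a\|_\infty$ is of order $1/n$, and $\|a\|$ and $\|\tilde a\|$ are both of order $n^{-1/2}$.
\end{proof}

In this example the forest is identically zero, so it does not change the prediction. Yet adding its derivatives takes the limiting CoE from 95\% to about 30\% when $n_0=96n_1$ and $\eta=0$.

\section{Testing the Last Stage}\label{sec:test}

To decide whether the last stage changes the predictions at $x_1,\dots,x_m$, \cite{gzh} refer $G^\top\hat\Sigma^{-1}G$ to a $\chi^2_m$ distribution, where
\[
G_b=\hat F_M(x_b),\qquad\hat\Sigma_{bc}=\frac1{n^2}\sum_{i=1}^nU_i^{(M)}(x_b)\,U_i^{(M)}(x_c).
\]
The failures in \S\ref{sec:boost} do not affect this test, because the earlier stages act on the noise only through the contraction $Q_{M-1}$. Let $\Gamma$ be the $m\times n$ matrix with rows $s_M(x_b)^\top/\|s_M(x_b)\|$.

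\begin{prop}\label{prop:test}
Suppose that $m$ is fixed, $M/\ell\to0$, $\max_{b,i}|\Gamma_{bi}|\to0$, and the smallest eigenvalue of $\Gamma\Gamma^\top$ is bounded away from zero. If $\EE G=0$, then the test of nominal level $\alpha$ rejects with probability at most $\alpha+o(1)$, for any sequence of stages.
\end{prop}

This is proved at the end of Appendix \ref{app:target}.

\section{Discussions}\label{sec:dis}

We have examined what the stagewise IJ delivers without an assumption on inherited variability. Three uses remain asymptotically conservative: estimating the average variance, forming intervals for two forests, and testing the last stage. Intervals for three or more different forests can undercover, by an amount that we have determined up to an additive constant in the variance ratio. Intervals for a linear model refined by a forest can undercover by any amount. In the last case, Proposition \ref{prop:lm} suggests treating a negative IJ covariance between the stages as a warning.

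Our results are conditional on the covariates and on the distributions of the partitions, and they use a common error variance. They do not cover trees whose splits are chosen from the same responses that fill the leaves. Nor do they cover general kernel smoothers, whose weight matrices need not be symmetric. Within our framework $V(x)$ can be computed from \eqref{eq:ha}, given $\sigma^2$ and access to all the weight matrices. The results describe the cost of using only the derivatives of each stage.

Finally, the forests in Theorem \ref{thm:lower} are designed to be unfavorable, and we do not claim that they are typical. It would be useful to find checkable conditions on a sequence of different forests under which $V(x)\le W(x)$ for every $M$. We also do not know whether the constant $\frac12$ in Theorem \ref{thm:matrix} can be raised to $1$, as it can for commuting matrices.

\newpage
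\appendix

\section{Asymptotics for the stagewise IJ}\label{app:target}

We prove Theorem \ref{thm:target} and Proposition \ref{prop:test}. The symbol $\circ$ denotes the entrywise product.

\paragraph{Decomposing the derivatives}
Let $u\in\RR^n$ have entries $u_i=\frac1n\sum_jU_i^{(j)}(x)$, so that $\hat V=\|u\|^2$. By \eqref{eq:ulin} and \eqref{eq:urf}, $u$ is linear in $Y$. We can therefore write
\[
u=d+a\circ\eps+\xi,
\]
where $d$ is the value of $u$ at $\eps=0$ and $\xi$ is linear in $\eps$. Note that $\|d\|^2=W_0$. We claim that
\begin{equation}\label{eq:xi}
(\EE\|\xi\|^2)^{1/2}\le3\sigma\sqrt{M/\ell}\,\|\tilde a\| .
\end{equation}
To compute $\xi$ we may take $Y=\eps$, so that stage $j$ is trained on $r=Q_{j-1}\eps$. Since $Q_{j-1}$ is a contraction, each leaf mean $\bar r_L$ has standard deviation at most $\sigma/\sqrt\ell$. The diagonal entries of each $S_j$ are at most $1/\ell$. So by Lemma \ref{lem:lev} below, each entry of $Q_j\eps-\eps$ has standard deviation at most $\sigma\sqrt{M/\ell}$. Stage $j$ contributes the following centered terms to $\xi$.
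\begin{itemize}
\item The vector $s_j\circ(Q_j\eps-\eps)$ for a linear model, or $s_j\circ(Q_{j-1}\eps-\eps)$ for a forest. Its $i$th entry has standard deviation at most $\sigma\sqrt{M/\ell}\,|(s_j)_i|$.
\item For a forest, the second term of \eqref{eq:urf}. By Minkowski's inequality and $0\le p_L-p_L'\le p_L$, its standard deviation is at most $\sigma(s_j)_i/\sqrt\ell$.
\item For a forest, the third term of \eqref{eq:urf}. Since $\EE_\Pi p'_L\le\EE_\Pi p_L=\|s_j\|_1$, its standard deviation is at most $\sigma\|s_j\|_1/(n\sqrt\ell)$.
\end{itemize}
Summing over $j$, the standard deviation of $\xi_i$ is at most $\sigma\sqrt{M/\ell}\,(2\tilde a_i+\|\tilde a\|_1/n)$. Since $\|\tilde a\|_1\le\sqrt n\|\tilde a\|$, this proves \eqref{eq:xi}.

\paragraph{Proof of Theorem \ref{thm:target}}
We have $\EE\hat V=\|d\|^2+\EE\|a\circ\eps+\xi\|^2$ and $\EE\|a\circ\eps\|^2=W$. The triangle inequality and \eqref{eq:xi} give \eqref{eq:mean}.

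Next, $\|d+a\circ\eps\|^2$ has mean $\mu=\|d\|^2+\sigma^2\|a\|^2=W_0+W$ and variance
\begin{equation}\label{eq:var}
\sum_i\big(4\sigma^2d_i^2a_i^2+2\sigma^4a_i^4\big)\le4\sigma^2\|a\|_\infty^2\,\mu .
\end{equation}
Under Condition \ref{cond:small} this is $o(\mu^2)$, and $\EE\|\xi\|^2=o(\mu)$ by \eqref{eq:xi}. Hence $\hat V/\mu\xrightarrow{p}1$. Since $\hat f(x)-\EE\hat f(x)$ is exactly $N(0,V)$, for each $\gamma\in(0,1)$ the CoE lies, up to $o(1)$, between the two values $2\Phi\big((1\pm\gamma)c_\alpha\sqrt{\mu/V}\big)-1$. The formula for the CoE follows because $\sup_t|\Phi((1\pm\gamma)t)-\Phi(t)|\to0$ as $\gamma\to0$. \qed

\paragraph{Proof of Proposition \ref{prop:test}}
The statistic is unchanged if we rescale each query point separately, so assume $\|s_M(x_b)\|=1$. We may also take $\sigma=1$. Under the null, $G=\Gamma Q_{M-1}\eps$, and so $\cov(G)\preceq\Gamma\Gamma^\top$.

Let $\Psi$ be the $m\times n$ matrix with entries $U_i^{(M)}(x_b)/n$, so that $\hat\Sigma=\Psi\Psi^\top$. Keeping only stage $M$ in the decomposition above gives
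\[
\Psi=\Psi_0+\Gamma\diag(\eps)+\Xi,\qquad\EE\|\Xi\|_F^2\le9mM/\ell,
\]
with $\Psi_0$ deterministic. Put $\Lambda=\Psi_0\Psi_0^\top+\Gamma\Gamma^\top$. For a fixed unit vector $v$, the vector $w=\Lambda^{-1/2}v$ is bounded. Apply \eqref{eq:var} with $\Psi_0^\top w$ and $\Gamma^\top w$ in place of $d$ and $a$. Here $\mu=1$ and $\|\Gamma^\top w\|_\infty\to0$, and also $\|\Xi^\top w\|\xrightarrow{p}0$. Thus $w^\top\hat\Sigma w\xrightarrow{p}1$.

By polarization, $\Lambda^{-1/2}\hat\Sigma\Lambda^{-1/2}\xrightarrow{p}I$, so the statistic equals $(1+o_p(1))\|\Lambda^{-1/2}G\|^2$. The centered Gaussian vector $\Lambda^{-1/2}G$ has covariance at most $I$. Its squared norm is therefore stochastically dominated by $\chi^2_m$. \qed

The remaining lemma is the elementary inequality behind the union bounds of \cite{gao}, where the $S_l$ are projections.

\begin{lem}\label{lem:lev}
For every vector $e$ and every $j$, $\|(I-Q_j)^\top e\|^2\le\sum_{l\le j}\ip{e}{S_le}$.
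\end{lem}

\begin{proof}
Set $v_{j+1}=0$ and $v_l=S_le+(I-S_l)v_{l+1}$. Then $e-v_l=(I-S_l)(e-v_{l+1})$, so $v_1=(I-Q_j)^\top e$. In an eigenbasis of $S_l$, each coordinate of $v_l$ is a convex combination of those of $e$ and $v_{l+1}$. Convexity of the square gives
\[
\|v_l\|^2\le\ip{e}{S_le}+\ip{v_{l+1}}{(I-S_l)v_{l+1}}\le\ip{e}{S_le}+\|v_{l+1}\|^2,
\]
and we sum over $l$.
\end{proof}

\section{The matrix union bound}\label{app:matrix}

We prove Theorem \ref{thm:matrix} and Corollary \ref{cor:avg}, using three standard facts [\cite{bhatia}].
\begin{itemize}
\item Ky Fan dominance: if for every $q$ the sum of the $q$ largest singular values of $X$ is at most that of $X'$, then $\ui{X}\le\ui{X'}$ for every unitarily invariant norm.
\item Any $q$ diagonal entries of a symmetric matrix sum to at most the sum of its $q$ largest eigenvalues.
\item If $B\succeq0$ and $C$ is a contraction, then $\ui{B^{1/2}CB^{1/2}}\le\ui{B}$. Indeed, by Horn's inequality the product of the $q$ largest singular values on the left is at most that of $B$ for every $q$, and this implies the same for sums.
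\end{itemize}
By continuity we may assume that each $S_j$ is positive definite. Define the positive definite matrices
\[
T_j=\big(S_j^{-1}-\tfrac12I\big)^{-1},\qquad T=\sum_{j=1}^MT_j,\qquad B=\big(T^{-1}+\tfrac12I\big)^{-1}.
\]

\paragraph{Comparing $H$ with $B$}
Fix $z$, and let $z_j=Q_jz$ and $\Delta_j=S_jz_{j-1}$. Then $z_j=z_{j-1}-\Delta_j$ and $\sum_j\Delta_j=Hz$. We have
\[
\tfrac12\big(\|z_{j-1}\|^2-\|z_j\|^2\big)=\ip{\Delta_j}{z_{j-1}}-\tfrac12\|\Delta_j\|^2=\ip{\Delta_j}{T_j^{-1}\Delta_j}\ge2\ip{\Delta_j}{y}-\ip{y}{T_jy}
\]
for every vector $y$. Sum over $j$, use $z_M=z-Hz$, and take $y=T^{-1}Hz$. This gives
\[
\ip{z}{Hz}-\tfrac12\|Hz\|^2\ge\ip{Hz}{T^{-1}Hz}.
\]
As $z$ was arbitrary, $H^\top B^{-1}H\preceq\frac12(H+H^\top)$. The matrix $C=2B^{-1/2}HB^{-1/2}-I$ therefore satisfies
\[
C^\top C=I+4B^{-1/2}\big(H^\top B^{-1}H-\tfrac12(H+H^\top)\big)B^{-1/2}\preceq I .
\]
Since $2H-B=B^{1/2}CB^{1/2}$, we obtain $\ui{2H-B}\le\ui{B}$. For the Frobenius norm this says that $\tr\big(H^\top(B-H)\big)\ge0$. Consequently
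\begin{equation}\label{eq:HB}
\ui{H}\le\ui{B},\qquad\|B\|_F^2\ge\|H\|_F^2+\|B-H\|_F^2 .
\end{equation}

\paragraph{Comparing $B$ with $A$}
Choose an orthonormal basis in which $T=\diag(t_1,\dots,t_n)$ with $t_1\ge\dots\ge t_n$. The numbers $w_i=(1+t_i/2)^{-1}$ are nondecreasing in $i$, and $B=\diag(t_iw_i)$ has nonincreasing diagonal. Since $T_j\preceq T$,
\[
S_j=T_j^{1/2}\big(I+\tfrac12T_j\big)^{-1}T_j^{1/2}\succeq T_j^{1/2}\diag(w)\,T_j^{1/2}.
\]
Let $g_1\ge\dots\ge g_n\ge0$, and write $\tau_{il}$ for the entries of the symmetric matrix $T_j^{1/2}$. Then
\[
\sum_ig_i(S_j)_{ii}\ge\sum_{i,l}g_iw_l\tau_{il}^2\ge\sum_{i,l}g_iw_i\tau_{il}^2=\sum_ig_iw_i(T_j)_{ii}.
\]
The second inequality holds because the difference between its sides is $\frac12\sum_{i,l}(g_i-g_l)(w_l-w_i)\tau_{il}^2\ge0$. Summing over $j$ gives
\[
\sum_ig_iA_{ii}\ge\sum_ig_iB_{ii}.
\]
Taking $g_i=\ind\{i\le q\}$ shows that the sum of the $q$ largest eigenvalues of $B$ is at most that of $A$. Taking $g_i=B_{ii}$ shows that $\tr\big(B(A-B)\big)\ge0$. Thus
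\begin{equation}\label{eq:BA}
\ui{B}\le\ui{A},\qquad\|A\|_F^2\ge\|B\|_F^2+\|A-B\|_F^2 .
\end{equation}
Theorem \ref{thm:matrix} follows from \eqref{eq:HB}, \eqref{eq:BA} and $\|A-B\|_F^2+\|B-H\|_F^2\ge\frac12\|A-H\|_F^2$. \qed

\paragraph{Proof of Corollary \ref{cor:avg}}
Since $H=\sum_jS_jQ_{j-1}$, the $i$th rows of $H$ and $A$ are $h(X_i)^\top$ and $a(X_i)^\top$. The first claim is then Theorem \ref{thm:matrix} multiplied by $\sigma^2/n$.

For the second claim, write $A=A_0+A_1+\dots+A_{M_0}$, where $A_0$ is the sum of the forest matrices and the other terms are the linear stages. The matrix $\tilde A$ with rows $\tilde a(X_i)^\top$ is the sum of the entrywise absolute values of these $M_0+1$ matrices. They are positive semidefinite, so $\tr(A_bA_c)\ge0$ and
\[
\|\tilde A\|_F^2\le(M_0+1)\sum_b\|A_b\|_F^2\le(M_0+1)\|A\|_F^2 .
\]
Applying Minkowski's inequality to \eqref{eq:mean} over $x=X_1,\dots,X_n$ now gives
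\[
\bar W^{1/2}\le\Big(\frac1n\sum_i\EE\hat V(X_i)\Big)^{1/2}+3\sqrt{(M_0+1)M/\ell}\;\bar W^{1/2}.
\]
Rearranging and using the first claim completes the proof. \qed

\section{The upper bound at a query point}\label{app:upper}

For a vector $z$, let $z_j=Q_jz$ and define the entrywise running maximum of the positive parts,
\begin{equation}\label{eq:star}
z^*=\max_{0\le j<M}(z_j)_+ .
\end{equation}
When every stage is a forest the vectors $s_j$ are nonnegative, and so
\[
\ip{z}{h}=\sum_{j=1}^M\ip{z_{j-1}}{s_j}\le\ip{z^*}{a}\le\|z^*\|\,\|a\| .
\]
Taking the supremum over unit vectors $z$ reduces Theorem \ref{thm:upper}(b) to a maximal inequality.

\begin{lem}\label{lem:max}
Suppose that each $S_j$ is symmetric, has nonnegative entries and satisfies $0\preceq S_j\preceq I$. If $\|z\|=1$, then $\|z^*\|^2\le\sqrt{M/8}+2$.
\end{lem}

\begin{proof}
Let $y_j=\|z_j\|^2$ and $g_j=y_{j-1}-y_j\ge0$.

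\textit{Bounding one step}: Fix $j$, and write $v=z_{j-1}$, $S=S_j$ and $\Delta=Sv$. Define the seminorm $|w|_S=\ip{w}{Sw}^{1/2}$, which is at most $\|w\|$. Since $g_j=2|v|_S^2-\|\Delta\|^2$ and $S^2\preceq S$,
\[
\|\Delta\|^2\le|v|_S^2\le g_j .
\]
Let $w=v_+\circ\operatorname{sign}(\Delta)$. The entries of $S$ are nonnegative, so $|w|_S\le|v_+|_S$. Also $v_+$ is the average of $v$ and its entrywise absolute value, so $|v_+|_S\le\frac12(\sqrt{g_j}+\sqrt{y_{j-1}})$. By the Cauchy--Schwarz inequality,
\[
2\sum_i(v_i)_+|\Delta_i|=2\ip{w}{Sv}\le2|w|_S|v|_S\le\sqrt{y_{j-1}g_j}+g_j .
\]
For real numbers we have $|(v_i-\Delta_i)_+^2-(v_i)_+^2|\le2(v_i)_+|\Delta_i|+\Delta_i^2$. Hence
\begin{equation}\label{eq:step}
\sum_i\big|(z_{j,i})_+^2-(z_{j-1,i})_+^2\big|\le\sqrt{y_{j-1}g_j}+2g_j\le\sqrt{\frac{y_{j-1}^2-y_j^2}{2}}+3g_j,
\end{equation}
where the last step uses $y_{j-1}g_j=\frac12(y_{j-1}^2-y_j^2)+\frac12g_j^2$.

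\textit{Summing the steps}: Twice the maximum of a finite real sequence is at most the sum of its first term, its last term and its total variation. Apply this to $(z_{j,i})_+^2$, $0\le j<M$, and sum over $i$. Then \eqref{eq:step} and the Cauchy--Schwarz inequality give
\[
2\|z^*\|^2\le1+y_{M-1}+\sqrt{\frac{(M-1)(1-y_{M-1}^2)}{2}}+3(1-y_{M-1})\le4+\sqrt{M/2}.\qedhere
\]
\end{proof}

\section{The lower bound at a query point}\label{app:lower}

We prove Theorem \ref{thm:lower}. A \emph{centering scheme} consists of a finite set $\Omega$, a nonzero vector $z=z_0\in\RR^\Omega$, and partitions $\Pi_1,\dots,\Pi_{M-1}$ of $\Omega$. The vector $z_j$ is obtained from $z_{j-1}$ by subtracting its mean on each cell of $\Pi_j$. The \emph{value} of the scheme is $\|z^*\|^2/\|z\|^2$, with $z^*$ as in \eqref{eq:star}.

For example, take $z_0=(1,0,0)$, $\Pi_1=\{\{1,2\},\{3\}\}$ and $\Pi_2=\{\{1\},\{2,3\}\}$. Then $z_1=(\frac12,-\frac12,0)$ and $z_2=(0,-\frac14,\frac14)$, so $z^*=(1,0,\frac14)$. Further partitions cannot decrease $z^*$, so for every $M\ge3$ there is a scheme of value at least $17/16$. Theorem \ref{thm:lower} follows from this example and the next two lemmas.

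\begin{lem}\label{lem:embed}
Suppose that a centering scheme has value greater than $\rho>0$, and let $\delta>0$. There is a sequence of designs and $M$-stage boosted forests, satisfying Condition \ref{cond:small} uniformly over the training points, for which $V/W\ge\rho$ at a proportion at least $1-\delta$ of the training points.
\end{lem}

\begin{proof}
Normalize $\|z\|=1$ and let $\Pi_M=\{\Omega\}$. For each $\omega\in\Omega$ choose $j(\omega)\in\{1,\dots,M\}$ with $z^*(\omega)=(z_{j(\omega)-1}(\omega))_+$. Let $J$ be a large fixed integer, and let $\nu\to\infty$.

\textit{The design}: The training set consists of $J^7$ copies of one unit. A unit contains a \emph{block} of $J\nu$ points for each $\omega\in\Omega$, together with $J^2$ \emph{query groups} of $\nu$ points each. The query groups make up a proportion $J/(J+|\Omega|)$ of the data.

\textit{The forests}: At stage $j$ the partition is drawn as follows.
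\begin{itemize}
\item For each $\omega$ with $j(\omega)=j$ and each $g\in\{1,\dots,J^2\}$, a \emph{rare} partition is drawn with probability $J^{-3}z^*(\omega)$. It has one leaf in each unit, formed by block $\omega$ and query group $g$. All other points form a single large leaf.
\item Otherwise the \emph{common} partition is drawn. In each unit it merges the blocks according to $\Pi_j$. The query groups of all units form a single large leaf.
\end{itemize}
The rare partitions have total probability at most $\|z^*\|_1/J$, which is below $1$ for large $J$. There are finitely many partitions in all. Each can be produced by axis-aligned splits if we include one covariate that records its leaf labels.

Take any subsample sizes that tend to infinity. Each leaf holds a fixed proportion of the data, so $p_L\to1$ uniformly. At every training point, $a$ is nonzero and is constant on blocks and on query groups. Hence $\|a\|_\infty/\|a\|\le\nu^{-1/2}$. We may take $\ell=\nu$, so Condition \ref{cond:small} holds uniformly.

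\textit{The variances}: Let $x$ be a training point in a query group. Let $e_\omega$ be the indicator of block $\omega$ in the unit of $x$, scaled to have norm one. We identify $\RR^\Omega$ with the span of these orthonormal vectors. Below, the constants in $O(\cdot)$ depend only on the scheme, and $o(1)$ refers to $\nu\to\infty$ with $J$ fixed.

In operator norm, $S_j$ is within $O(1/J)+o(1)$ of the projection that averages over the leaves of the common partition. On $\RR^\Omega$ that projection averages over the cells of $\Pi_j$. Therefore
\[
Q_{j-1}z=z_{j-1}+O(1/J)+o(1).
\]
The leaf $L$ of $x$ is of one of two kinds. If it consists of block $\omega$ and the query group of $x$, then $\sqrt{J\nu}\,\ind_L/|L|=e_\omega+O(J^{-1/2})$. Otherwise it is a large leaf, so $|L|\ge J^8\nu$ and $\sqrt{J\nu}\,\ind_L/|L|$ has norm at most $J^{-7/2}$. With $\lambda=J^3\sqrt{J\nu}$, it follows that
\[
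\lambda s_j(x)=\sum_{\omega:\,j(\omega)=j}z^*(\omega)e_\omega+O(J^{-1/2})+o(1).
\]
Summing over $j$ gives
\[
\lambda a=z^*+O(J^{-1/2})+o(1),\qquad\lambda\ip{z}{h}=\sum_j\ip{Q_{j-1}z}{\lambda s_j}=\|z^*\|^2+O(J^{-1/2})+o(1).
\]
Hence $V/W\ge\ip{z}{h}^2/\|a\|^2=\|z^*\|^2+O(J^{-1/2})+o(1)$, uniformly over such $x$. We choose $J$ large and then discard finitely many values of $\nu$.
\end{proof}

The last lemma uses the familiar fact that many nearby projections can move a vector a long way with little loss of norm [see, for example, \cite{kp}]. Here the projections must be centerings, and the loss must be spread over the steps so as to match Lemma \ref{lem:max}.

\begin{lem}\label{lem:scheme}
For every $M\ge2$ there is a centering scheme with value greater than $\sqrt{M/8}-\frac14$.
\end{lem}

\begin{proof}
\textit{An exchange of sizes}: Let $0<q<1$. Suppose that a cell has $N$ points with entry $-c$ and $qN$ points with entry $qc$. Its mean is $-(1-q)c$, so centering sends
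\begin{equation}\label{eq:swap}
qc\mapsto c,\qquad-c\mapsto-qc .
\end{equation}
We say that the points whose absolute value increases \emph{rise}, and that the others \emph{fall}. The same exchange takes place if all signs are reversed.

\textit{The counts}: Fix a rational $\beta\in(0,1)$ and integers $1\le l_1\le\dots\le l_{M-1}$. Put $q_t=\beta^{l_t}$, which is nonincreasing in $t$. A point with entry $\pm\beta^v$ is said to be at \emph{level} $v$. For $v\in\mathbb Z$ define $m_0(v)=\ind\{v\ge0\}$ and
\begin{equation}\label{eq:rec}
m_t(v)=\frac{1+q_t}2\,m_{t-1}(v)+\frac{1-q_t}2\,m_{t-1}(v-l_t).
\end{equation}
By induction $m_t$ vanishes for $v<0$, is nondecreasing in $v$, and satisfies $m_t\le m_{t-1}$. These functions take finitely many values, all rational. We can therefore choose a positive integer $R$ such that $Rm_{t-1}(v)/2$ and $Rq_tm_{t-1}(v)/2$ are always integers.

Let $K$ be a large integer and put $K_t=K-l_1-\dots-l_t$. The vector $z_0$ has $R$ points of each sign at each level $0,\dots,K$, and we pair each point with one of the opposite entry. We will maintain the following properties after $t$ steps.
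\begin{itemize}
\item[(i)] Paired points have opposite entries.
\item[(ii)] For $0\le v\le K_t$, level $v$ holds exactly $Rm_t(v)$ points of each sign.
\item[(iii)] If $t\le M-2$, then at least $Rq_{t+1}m_t(v)/2$ of those points have risen at every step so far.
\end{itemize}
They hold for $t=0$, when no step has been taken.

\textit{The partitions}: For each $0\le v\le K_t$, the partition $\Pi_t$ has a cell containing $Rm_{t-1}(v)/2$ negative points from level $v$, together with $Rq_tm_{t-1}(v)/2$ positive points from level $v+l_t$ that have risen at every step so far. The partners of these points form a second cell. Any points left over after all $v$ have been treated form one further cell. By (i) it has mean zero, so its entries do not change.

These cells can be chosen to be disjoint. They use only levels $v\le K_{t-1}$. For each sign, such a level must supply at most $Rq_tm_{t-1}(v-l_t)/2\le Rq_tm_{t-1}(v)/2$ rising points, and these are available by (iii). At least half of the points at that level then remain, which is enough to supply the falling points.

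Property (i) is preserved by symmetry. By \eqref{eq:swap}, the new number of points of each sign at a level $0\le v\le K_t$ is
\[
R\Big[m_{t-1}(v)-\frac{m_{t-1}(v)}2+\frac{q_tm_{t-1}(v)}2-\frac{q_tm_{t-1}(v-l_t)}2+\frac{m_{t-1}(v-l_t)}2\Big]=Rm_t(v),
\]
which is (ii). Of these, $Rq_tm_{t-1}(v)/2$ have just risen, and they rose at every earlier step as well. Since $q_tm_{t-1}\ge q_{t+1}m_t$, property (iii) holds too.

\textit{The value}: A point that rises at step $t$ has risen at every earlier step. So for a positive point, $(z^*)^2$ is at least its initial square plus all the increases made while rising. A rise to level $v$ at step $t$ increases the square by $(1-q_t^2)\beta^{2v}$. Thus
\[
\|z^*\|^2\ge\frac12\|z_0\|^2+\sum_{t=1}^{M-1}\frac{Rq_t(1-q_t^2)}2\sum_{v=0}^{K_t}m_{t-1}(v)\beta^{2v}.
\]
Let $E_t=\sum_{v\ge0}m_t(v)\beta^{2v}$. By \eqref{eq:rec}, $E_t=\big(1-\frac12(1-q_t)(1-q_t^2)\big)E_{t-1}$. As $K\to\infty$ we have $\|z_0\|^2\to2RE_0$, so the resulting lower bound on the value converges to
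\begin{equation}\label{eq:value}
\frac12+\sum_{t=1}^{M-1}\frac{q_t(1-q_t^2)}4\prod_{s<t}\Big(1-\frac{(1-q_s)(1-q_s^2)}2\Big).
\end{equation}
This expression is continuous in $(q_t)$. Any nonincreasing sequence in $(0,1)$ can be approximated by sequences of the form $\beta^{l_t}$, by taking $l_t=\lceil\log q_t/\log\beta\rceil$ and $\beta\to1$. It is therefore enough to find one such sequence for which \eqref{eq:value} exceeds $\sqrt{M/8}-\frac14$.

\textit{Choosing the steps}: Write $u=M-t+1\in\{2,\dots,M\}$, and take $q_t=1-\theta_t$ with $\theta_t=(2u)^{-1/2}\le\frac12$. Then
\[
1-\frac{(1-q_t)(1-q_t^2)}2\ge1-\theta_t^2\ge\sqrt{\frac{u-1}u},\qquad\frac{q_t(1-q_t^2)}4\ge\frac{\theta_t}2-\frac{3\theta_t^2}4\ge0 .
\]
The product in \eqref{eq:value} is thus at least $\sqrt{u/M}$. Using $\sum_{u=2}^Mu^{-1/2}\le2(\sqrt M-1)$, we find that \eqref{eq:value} is at least
\[
\frac12+\sum_{u=2}^M\Big(\frac1{\sqrt{8M}}-\frac3{8\sqrt{uM}}\Big)\ge\frac12+\frac{M-1}{\sqrt{8M}}-\frac34+\frac3{4\sqrt M}>\sqrt{\frac M8}-\frac14 .\qedhere
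\]
\end{proof}

\end{document}
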